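# A short path-based proof for the resilient design of tree-shaped water networks in high-rise buildings

Claude

*Autonomous unpublished manuscript*

## Abstract

The water supply of a high-rise building is called $K$-resilient if it delivers a prescribed fraction of the demand after any failure of at most $K$ pumps. For stationary flow in tree-shaped networks whose pumps can be bypassed, Altherr, Leise, Pfetsch and Schmitt characterized resilience by linear inequalities. They separated these in polynomial time, given the maximal pump heads, and computed cost optimal resilient networks by branch-and-bound, given exact solutions of the subproblems. We derive all three statements from one elementary lemma on paths in acyclic graphs and one monotonicity estimate. The main observation is that the resilience inequalities are the ordinary pressure conditions of a network consisting of $K+1$ copies of the tree. For a fixed tree, this also gives a linear description of polynomial size, which makes separation optional.

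**Keywords** Water supply · Resilience · Shortest paths · Extended formulation · Branch-and-bound

## 1 Introduction

The upper floors of a tall building receive water only as long as enough pumps are working. A planner therefore has to choose pipes and pumps that are cheap in regular operation and still adequate after a breakdown. This is a problem with three levels: a network is built, some pumps fail, and the remaining ones are readjusted.

Altherr et al. (2019), abbreviated ALPS below, solved this problem for stationary flow in tree-shaped networks, assuming that pumps can be bypassed and that exactly a fixed fraction of each demand is delivered in an emergency. Their main result has three parts:

1. A network that can be operated regularly is $K$-resilient if and only if it satisfies one linear inequality for each pressure zone and each failure scenario. This is their Lemma 4, which their text calls the theorem.
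2. Given the coefficients, a violated inequality can be found in $\mathcal O(N|\mathcal C|MK^2)$ steps for $K\ge1$. Here there are $N$ zones, $|\mathcal C|$ pump types and at most $M$ parallel pumps.
3. A branch-and-bound method over subtrees finds the minimum cost of a $K$-resilient network, provided its subproblems are solved to global optimality.

The main contribution of this paper is a simpler, self-contained proof of all three parts (Theorems 1–3). The original argument uses four lemmas, a remark on subtrees and a dedicated dynamic program. We use two lemmas with proofs of a few lines. The first says that pressures exist exactly if no path gains too little head. The second compares an actual operation with optimistic bounds, for all subtrees and all loads at once. Applied to the tree, they give the characterization and justify the pruning. Applied to $K+1$ copies of the tree, the first lemma is already the separation algorithm.

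A second contribution comes with this proof. For a fixed tree, the exponentially many inequalities can be replaced by a linear system of polynomial size (Corollary 1).

Section 2 discusses earlier work and Sect. 3 specifies the model. The two lemmas are proved in Sect. 4 and applied in Sect. 5. Section 6 compares the result with the original proof.

## 2 Related work

*Resilient water networks* Optimization models for water networks are surveyed by D'Ambrosio et al. (2015). The model, the inequalities, the relaxation and the algorithm considered here are all due to ALPS. So are the ideas of summing pressure constraints along paths and of running the surviving pumps at maximal head. Their two NP-hardness propositions are independent of the main result and are not revisited. Pfetsch and Schmitt (2023) treat resilient systems with general mixed-integer nonlinear behavior by nested branch-and-cut, without using a tree structure. We know of no later simplification of the proof of ALPS.

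*Budgeted uncertainty* A bound on the number of failures resembles the uncertainty budget of Bertsimas and Sim (2004). Worst cases under such a budget have been computed by dynamic programming, e.g., by Bruni et al. (2017) for project scheduling. Munari et al. (2019) write such a recursion as linear constraints for vehicle routing. Bold and Goerigk (2021) view the recursion of Bruni et al. as a path problem in stacked copies of the project network and obtain a compact model. We borrow this layering, allowing an arc to jump several layers because several parallel pumps may fail together.

*Paths and potentials* Lemma 1 is the classical relation between shortest paths and node potentials, see Bellman (1958) and Schrijver (2003, Chap. 8). We include its proof, so no external result is needed.

## 3 Problem statement

We write $[n]=\{1,\dots,n\}$ and $[n]_0=\{0,\dots,n\}$.

### 3.1 Designs

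The building has an inlet $0$ with pressure head $H_{\rm in}\ge0$ and zones $v\in[N]$. Zone $v$ has demand $D_v\ge0$ and needs head at least $H_{\min}\ge0$. The possible connections are $\mathcal A=\{(u,v):0\le u<v\le N\}$, and connection $a$ climbs the height $L_a$. A diameter $d$ from a finite set $\mathcal D$ has a flow limit $Q^{\rm dia}_d$ and causes a friction loss $\Delta F_{a,d}(q)\ge0$, which is nondecreasing in the flow $q\ge0$.

Each pump type $i$ from a finite nonempty catalog $\mathcal C$ has a compact set $\Lambda_i\subseteq\mathbb R^4_+$ of operating points $(q,\omega,\Delta h,p)$, consisting of flow, speed, head and power. This covers the polynomial pump diagrams of ALPS, which are compact once restricted to nonnegative points with $q\le\sum_vD_v$. No other points are ever used.

A *subtree* $S\subseteq\mathcal A$ consists of one incoming connection for each of the zones $1,\dots,t$, for some $t\in[N]$. It is a *spanning tree* if $t=N$. Since connections point upwards, each zone $v$ of $S$ is reached from $0$ by a unique path $\mathcal P_v$. This path is the same in every subtree containing $S$.

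A *design* on $S$ gives each $a\in S$ a diameter $d_a$ and, for each type $i$, a group of $m_{a,i}\in[M]_0$ parallel pumps. The groups on a connection are placed in series. We encode a design by binary variables, with $x^{\rm dia}_{a,d}=1$ if and only if $d_a=d$, and $y^n_{a,i}=1$ if and only if $m_{a,i}=n\in[M]$. Its *investment* is the sum of the nonnegative prices of its pipes and pumps.

### 3.2 Operation and resilience

Fix a design on a spanning tree $T$. An *operation* with load $\gamma\in(0,1]$ and $r_{a,i}\in[m_{a,i}]_0$ running pumps consists of flows, operating points and pressures such that, for all $a=(u,v)\in T$ and $i\in\mathcal C$,

$$q_a=\gamma D_v+\sum_{(v,w)\in T}q_{(v,w)},\qquad q_a\le Q^{\rm dia}_{d_a},\tag{1}$$

$$\begin{cases}\bigl(q_a/r_{a,i},\ \omega_{a,i},\ \Delta h_{a,i},\ p_{a,i}/r_{a,i}\bigr)\in\Lambda_i&\text{if }r_{a,i}>0,\\ \omega_{a,i}=\Delta h_{a,i}=p_{a,i}=0&\text{if }r_{a,i}=0,\end{cases}\tag{2}$$

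$$h_0=H_{\rm in},\qquad h_v\le h_u+g_a,\qquad h_v\ge H_{\min}.\tag{3}$$

Here $g_a=\sum_i\Delta h_{a,i}-L_a-\Delta F_{a,d_a}(q_a)$ is the *gain* of connection $a$. The second case of (2) describes a bypassed group. Solved from the top zone downwards, the equations in (1) have the unique solution $q_a=\gamma Q^T_a$, where $Q_a^T$ is the total demand of the zones whose path contains $a$.

An operation is *regular* if $\gamma=1$ and $r=m$. Its *cost* is the investment plus $C^{\rm en}\sum_{a,i}p_{a,i}$, with $C^{\rm en}\ge0$. The cost of a design is the least cost of a regular operation.

Minimizing this cost is Model (6) of ALPS. In that model, choosing one incoming connection per zone means choosing $T$, and unused connections carry neither flow nor pumps. The variables of absent groups and the slack in the friction constraints can be set to zero without losing feasibility or increasing the cost.

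Now fix $K\in\mathbb N$ and $\Gamma\in(0,1]$. The *failure scenarios* are

$$\mathcal Z=\Bigl\{z\in[M]_0^{\mathcal A\times\mathcal C}:\ \sum_{a,i}z_{a,i}\le K\Bigr\}.$$

A design *survives* $z$ if it has an operation with load $\Gamma$ and $r_{a,i}\le\max\{m_{a,i}-z_{a,i},0\}$ for all groups. It is *$K$-resilient* if it has a regular operation and survives every $z\in\mathcal Z$.

## 4 Pressure framework

### 4.1 Pressures and paths

Consider a finite acyclic digraph with real arc lengths $g_e$ in which some nodes are marked as *zones*. The nodes without incoming arcs are called *inlets*.

**Lemma 1** *The following are equivalent.*

*(i) There are numbers $h_w$ with $h_w=H_{\rm in}$ at all inlets, $h_w\le h_u+g_e$ for all arcs $e=(u,w)$, and $h_w\ge H_{\min}$ at all zones.*

*(ii) Every path from an inlet to a zone has length at least $H_{\min}-H_{\rm in}$.*

*In linear time one finds either numbers as in (i) or a path violating (ii).*

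***Proof*** Adding the arc inequalities along a path shows that (i) implies (ii). Now put $h_w=H_{\rm in}$ at the inlets and $h_w=\min_{e=(u,w)}(h_u+g_e)$ at the other nodes, in topological order. Either $h$ satisfies (i), or $h_v<H_{\min}$ at some zone $v$. In the second case, following minimizing arcs backwards from $v$ to an inlet gives a path of length $h_v-H_{\rm in}<H_{\min}-H_{\rm in}$. □

We call gains $(g_a)_{a\in S}$ on a subtree $S$ *sufficient* if $\sum_{a\in\mathcal P_v}g_a\ge H_{\min}-H_{\rm in}$ for every zone $v$ of $S$. By Lemma 1, system (3) has a solution exactly if its gains are sufficient. Sufficient gains remain sufficient when they are increased or restricted to a smaller subtree.

### 4.2 Optimistic gains on subtrees

Let $S$ be a subtree and $a\in S$. Let $\underline Q^S_a$ be the total demand of the zones of $S$ whose path contains $a$. Let $\overline Q^S_a$ be $\underline Q^S_a$ plus the total demand of the zones outside $S$. For a spanning tree $T$, both numbers equal $Q^T_a$.

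For a load $\gamma$ and $r\in[M]$, consider the points $(q,\omega,\Delta h,p)\in\Lambda_i$ with $\gamma\underline Q^S_a\le rq\le\gamma\overline Q^S_a$. Let $\overline H^S_{a,i}(\gamma,r)$ be the largest $\Delta h$ and $\underline P^S_{a,i}(\gamma,r)$ the smallest $rp$ among them. Both are defined as $0$ if there is no such point or if $r=0$. For an integer $n\le M$, the best emergency head of $n$ remaining pumps is bounded by

$$R^S_{a,i}(n)=\max\bigl\{\overline H^S_{a,i}(\Gamma,r):\ 0\le r\le\max\{n,0\}\bigr\}.$$

This is the coefficient $\overline{\Delta H}^{S,\rm res}_{a,i,n}$ of ALPS. A design has the following *optimistic gains* in regular operation and in scenario $z$:

$$\begin{aligned}G^S_a&=\sum_i\overline H^S_{a,i}(1,m_{a,i})-L_a-\Delta F_{a,d_a}\bigl(\underline Q^S_a\bigr),\\ G^{S,z}_a&=\sum_iR^S_{a,i}(m_{a,i}-z_{a,i})-L_a-\Delta F_{a,d_a}\bigl(\Gamma\underline Q^S_a\bigr).\end{aligned}$$

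**Lemma 2** *Consider a design on a spanning tree $T$ and a subtree $S\subseteq T$.*

*(a) If the design has a regular operation, then $G^S$ is sufficient. Moreover, each such operation satisfies $\underline Q^S_a\le q_a$ and $\underline P^S_{a,i}(1,m_{a,i})\le p_{a,i}$ for $a\in S$, $i\in\mathcal C$.*

*(b) If the design survives $z$, then $G^{S,z}$ is sufficient.*

***Proof*** Take any operation, with load $\gamma$ and running pumps $r$, and let $a\in S$. The zones fed through $a$ in $T$ are those fed through $a$ in $S$ together with some zones outside $S$. Hence $\gamma\underline Q^S_a\le q_a\le\gamma\overline Q^S_a$. By (2) and the monotonicity of friction,

$$\Delta h_{a,i}\le\overline H^S_{a,i}(\gamma,r_{a,i}),\qquad p_{a,i}\ge\underline P^S_{a,i}(\gamma,r_{a,i}),\qquad\Delta F_{a,d_a}(q_a)\ge\Delta F_{a,d_a}\bigl(\gamma\underline Q^S_a\bigr).$$

Thus the actual gains on $S$ are at most $G^S$ in case (a) and at most $G^{S,z}$ in case (b). The actual gains are sufficient by Lemma 1, so the optimistic ones are too. □

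## 5 Finding resilient designs

### 5.1 Characterization by linear inequalities

**Theorem 1** *A design on a spanning tree $T$ that has a regular operation is $K$-resilient if and only if*

$$\sum_{a\in\mathcal P_v}\Bigl(\sum_{i\in\mathcal C}\ \sum_{n=z_{a,i}+1}^{M}R^T_{a,i}(n-z_{a,i})\,y^n_{a,i}-\sum_{d\in\mathcal D}\Delta F_{a,d}(\Gamma Q^T_a)\,x^{\rm dia}_{a,d}-L_a\Bigr)\ge H_{\min}-H_{\rm in}\tag{4}$$

*holds for all $v\in[N]$ and $z\in\mathcal Z$.*

***Proof*** The bracket equals $G^{T,z}_a$, so (4) says that every $G^{T,z}$ is sufficient. This is necessary by Lemma 2(b).

Conversely, fix $z$. The flows $q_a=\Gamma Q^T_a$ satisfy (1), because the larger regular flows respect the limits. Since $\underline Q^T_a=\overline Q^T_a$, each positive value $R^T_{a,i}(m_{a,i}-z_{a,i})$ is attained at the flow $q_a$ by some number of surviving pumps. Run these pumps and bypass the groups with value zero. The gains are then $G^{T,z}$, and Lemma 1 provides the pressures. □

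Inequality (4) is Inequality (10) of ALPS, with the heights $L_a$ moved to the left.

### 5.2 Separation in a layered network

**Theorem 2** *Let $K\ge1$, and let a design on a spanning tree $T$ and the coefficients of (4) be given. In $\mathcal O(N|\mathcal C|K\min\{K,M\})$ steps one can find a violated inequality (4) or decide that there is none.*

***Proof*** Subdivide each connection $a\in T$ into $|\mathcal C|+1$ *elements*, one for each (possibly empty) group and one for the pipe. A group $e=(a,i)$ admits $\ell\in[M]_0$ failures and then contributes $c_e(\ell)=R^T_{a,i}(m_{a,i}-\ell)$. A pipe $e$ admits only $\ell=0$ and contributes $c_e(0)=-L_a-\Delta F_{a,d_a}(\Gamma Q^T_a)$.

The *layered network* $\widehat T$ has a copy $(w,k)$ of each node $w$ of the subdivided tree for each $k\in[K]_0$. For each element $e$ from $u$ to $w$ and each admissible $\ell$, it has the arcs

$$(u,k)\longrightarrow(w,k+\ell)\quad\text{of length }c_e(\ell),\qquad 0\le k\le K-\ell.$$

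All copies of zones are marked as zones. The network is acyclic. Its inlets are exactly the copies of $0$, since $\ell=0$ is always admissible.

A path from a copy of $0$ to a copy of $v$ follows $\mathcal P_v$ and chooses a number of failures for each group on it, at most $K$ in total. Extended by zeros, these numbers form a scenario $z\in\mathcal Z$, and the length of the path is the left-hand side of (4). Conversely, every pair $(v,z)$ gives a path of this length starting at $(0,0)$. Hence system (4) is condition (ii) of Lemma 1 for $\widehat T$. The claim follows from that lemma, as $\widehat T$ has $\mathcal O(N|\mathcal C|K\min\{K,M\})$ nodes and arcs. □

This implies the bound $\mathcal O(N|\mathcal C|MK^2)$ of ALPS. To test a single zone, keep only the $J$ nonempty groups on its path and merge the pipes into one element. This gives their bound $\mathcal O(JK^2)$.

For example, let $N=1$, $K=2$ and $H_{\rm in}=H_{\min}=0$. Suppose that a group of two pumps delivers $10$, $9$ or $0$ m after zero, one or two failures. It is followed by a single pump delivering $4$ m and a pipe losing $5$ m. Behind these three elements, Lemma 1 computes the pressures $(10,9,0)$, $(14,10,4)$ and $(9,5,-1)$ in the layers $k=0,1,2$. Tracing back from $-1$ identifies the fatal scenario, the loss of the whole first group.

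So far we have used condition (ii) for $\widehat T$. Condition (i) gives a compact description.

**Corollary 1** *For $K\ge1$ and a fixed spanning tree $T$, the set of real vectors $(x^{\rm dia},y)$ satisfying (4) is the projection of a polyhedron with $\mathcal O(N|\mathcal C|K)$ additional variables and $\mathcal O(N|\mathcal C|K\min\{K,M\})$ constraints.*

***Proof*** The digraph $\widehat T$ does not depend on the design. Write its lengths as the affine functions $\sum_{n>\ell}R^T_{a,i}(n-\ell)\,y^n_{a,i}$ for groups and $-L_a-\sum_d\Delta F_{a,d}(\Gamma Q^T_a)\,x^{\rm dia}_{a,d}$ for pipes. The path lengths are then the left-hand sides of (4) for all real $(x^{\rm dia},y)$. Condition (i) of Lemma 1 is the required linear system in $(x^{\rm dia},y,h)$. □

### 5.3 Branch-and-bound

For a set $\mathcal Z'\subseteq\mathcal Z$, the method of ALPS uses two subproblems. Infeasible problems have value $\infty$.

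- The *relaxation* $\mathrm{Rel}(S,\mathcal Z')$ minimizes the investment plus $C^{\rm en}\sum_{a\in S}\sum_i\underline P^S_{a,i}(1,m_{a,i})$ over the designs on a subtree $S$. It requires that $\underline Q^S_a\le Q^{\rm dia}_{d_a}$ for all $a\in S$, and that $G^S$ and all $G^{S,z}$ with $z\in\mathcal Z'$ are sufficient. In the binary variables this is their Relaxation (9), together with the resilience constraints for $\mathcal Z'$.
- The *exact problem* $\mathrm{Ex}(T,\mathcal Z')$ minimizes the cost over the designs on a spanning tree $T$ and their regular operations. It requires (4) for all $v\in[N]$ and $z\in\mathcal Z'$. Substituting $q=Q^T$ and eliminating $h$ by Lemma 1 gives their Model (8) with these constraints added.

After this elimination, the feasible operating points of each of the finitely many designs form a compact set. Hence all finite minima are attained.

**Algorithm 1** (Branch-and-bound method of ALPS)

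```
U ← ∞,  𝒩 ← { {(0,1)} },  Z' ← ∅
while 𝒩 ≠ ∅ do
    remove any subtree S from 𝒩; let 1,…,t be its zones
    if the value of Rel(S,Z') is less than U then
        if t < N then
            add S ∪ {(u,t+1)} to 𝒩 for u = 0,…,t
        else
            solve Ex(S,Z')
            while there is a solution and it violates (4) for some z do
                add z to Z' and solve Ex(S,Z') again
            U ← min{U, value of Ex(S,Z')}
return U
```

**Theorem 3** *If the subproblems are solved to global optimality, Algorithm 1 terminates and returns the minimum cost of a $K$-resilient design on a spanning tree, or $\infty$ if there is none. Without the inner loop, it returns the minimum cost when resilience is not required.*

***Proof*** Each subtree enters $\mathcal N$ at most once, and each pass of the inner loop adds a new inequality of the finite system (4). So the algorithm terminates.

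By Theorem 1, every $K$-resilient design on $T$ is feasible for $\mathrm{Ex}(T,\mathcal Z')$, and a solution with which the inner loop ends is $K$-resilient. The loop therefore computes the best resilient cost on $T$. In particular, $U$ never drops below the overall optimum $c^*$, which settles the case $c^*=\infty$.

Otherwise, fix an optimal design, with tree $T^*$. By Lemma 2 and the nonnegativity of the costs, its restriction to any subtree $S\subseteq T^*$ is feasible for $\mathrm{Rel}(S,\mathcal Z')$ with value at most $c^*$, whatever $\mathcal Z'$ is. Hence no subtree of $T^*$ is discarded while $U>c^*$. The initial subtree lies in $T^*$, and branching on a proper subtree of $T^*$ generates the next one. So either $U$ reaches $c^*$ earlier, or the inner loop is run on $T^*$ and yields $U=c^*$.

Without the inner loop, $\mathcal Z'$ stays empty, and the same argument applies to the designs having a regular operation. □

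The proof is unchanged if each pass adds only the violated inequality to the exact problem. By Corollary 1, the inner loop may also be replaced by a single exact problem containing the pressure constraints of $\widehat T$.

## 6 Conclusion

We proved the characterization, the separation bound and the correctness of the algorithm of ALPS under the assumptions of their model. Table 1 shows what replaces each step of the original argument.

**Table 1** Steps of the original proof and their replacements

| Step in ALPS | Replaced by |
|---|---|
| Fixed-tree reformulation (Lemma 1) | Lemma 1 on $T$ |
| Flow bounds (Lemma 2), validity of the relaxation (Lemma 3), remark on resilience of subtrees | Lemma 2 |
| Characterization (Lemma 4) | Both lemmas with $S=T$ |
| Initial states, two-part Bellman equation, sharing of states between zones, recovery of the scenario | Lemma 1 on $\widehat T$ |

The computation on $\widehat T$ is in substance the dynamic program of ALPS. The simplification is that it needs no argument of its own, because the lemma that eliminates the pressures also finds the worst failure and yields the compact description. We have not tested whether this description is faster than separation in practice.
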